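# Which Predictions Can Be Leveraged in Modular Frequency Control: a Characterization for Lossless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient adaptation law restores the frequency of a power network when the time-varying net load is linear in known features. Many load forecasts are not of this form, which raises the question of what else a decentralized controller can use.

This paper answers the question for lossless swing networks and bounded continuous forecast models. We consider deterministic add-on modules that see only their own features and the local frequency, have limited output and finite short-time gain, and must run alongside the gradient law for all feature trajectories. Such a module can restore frequency for a class of models if and only if the class is a countable union of classes with sequential Rademacher complexity $O(\sqrt m)$. When the condition holds, restoration is global and survives square-integrable prediction errors. When it fails, every module admits bounded loads that make the frequency unbounded. Hence one module, not necessarily an efficient one, handles bounded neural networks of all sizes, while none handles the unit ball of Lipschitz functions of two features. The same complexity governs the optimal squared frequency error of a large single-area aggregation, even under centralized control.

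## I. Introduction

Renewable generation makes net load change faster than the grid can settle, so frequency controllers have to work under disturbances that never stop. Internal-model designs address loads generated by a known exosystem [2], [3]. Cui, Shi, Shi and Zhang [1] proposed to use load forecasts instead. They model the net load as an unknown linear combination of known features, add a gradient adaptation law to a monotone base controller, and prove local frequency restoration without communication. Guarantees under prediction errors are left open.

Linearity in the unknown coefficients is the main restriction of this approach, and of adaptive control more broadly. Kernel methods allow infinitely many linear coefficients [4]. Nonlinear parameterizations have been treated under convexity or monotonicity [5], [6]. For deep networks, the asymptotic guarantee in [7] uses a sliding-mode term. An ideal relay, however, rejects a bounded load with no forecast at all, so the value of predictions has to be judged at finite gain. All of these results are sufficient conditions. To our knowledge, the boundary of what is possible has not been determined.

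In this paper, we determine that boundary for the modular architecture of [1]. A device with its own nonlinear forecast joins a lossless network that already runs the gradient law. Its controller is deterministic, has limited output and gain, and observes only its own features and the local frequency. We show that restoration for all feature trajectories is possible exactly when the forecast class is a countable union of classes with sequential Rademacher complexity $O(\sqrt m)$ (Theorems 1 and 2). For any other class, even boundedness of the frequency cannot be guaranteed, because the gradient law can store energy released by the new device and return it in growing bursts. For a single-area aggregation, we also bound the optimal transient cost from both sides by the same complexity (Theorem 3). That result does not involve the gradient law and covers centralized controllers.

Several ingredients come from earlier work. Sequential Rademacher complexity is due to Rakhlin, Sridharan and Tewari [8], and the relation between regret and passivity appears in [9], [10]. The controller uses the Pisier–Burkholder construction of potentials [11]–[13] and exponential weights [14]. The global energy argument follows the one for decentralized integral control [15]. The converse is related to converse passivity theorems [16] and to bursting [17], and its countability argument resembles the locking sequences of [18].

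The closest learning-theoretic result is [19]. When labels are observed directly, Lipschitz functions can be predicted with vanishing error in every dimension, but with finite total squared error only in dimension one. Our modules observe no labels and are asked only for convergence, yet it is the second threshold that applies to them.

## II. Model and Problem Formulation

### A. Notations

Vectors and matrices are in bold. A feature space $\mathcal X$ is a separable metric space, and $\mathcal C(\mathcal X)$ is the set of continuous functions $\mathcal X\to[-1,1]$. For a finite signed measure $S$ on $\mathcal X$, we write $S(f)=\int f\,dS$. The unit mass at $x$ is $\delta_x$. Given $h>0$, the $k$-th *slot* is $I_k=[t_k,t_{k+1})$, where $t_k=(k-1)h$. Time arguments are omitted inside integrals.

### B. Model

Consider $n$ buses with inertias $M_i>0$, dampings $D_i>0$ and susceptances $B_{ij}=B_{ji}\ge0$. The angles and frequency deviations satisfy

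$$
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=p_i-D_i\omega_i-u_i-\sum_{j}B_{ij}\sin(\theta_i-\theta_j).\tag{1}
$$

The net injection is

$$
p_i(t)=\boldsymbol\phi_i(t)^\top\boldsymbol a_i+f_i(x_i(t))+\nu_i(t).\tag{2}
$$

The first term is the model of [1], with bounded measurable features $\boldsymbol\phi_i$ and unknown coefficients $\boldsymbol a_i$. The power setpoint is absorbed in the coefficient of the constant feature. In the second term, $x_i$ is a known Borel signal with values in $\mathcal X_i$, and $f_i$ is an unknown member of a known nonempty class $\mathcal F_i\subset\mathcal C(\mathcal X_i)$. The last term is a locally square-integrable prediction error.

The control is

$$
u_i=\underbrace{\hat u_i(\omega_i)}_{\text{base controller}}+\underbrace{\boldsymbol\phi_i^\top\hat{\boldsymbol a}_i}_{\text{gradient law}}+\underbrace{v_i}_{\text{module}},\qquad \dot{\hat{\boldsymbol a}}_i=\omega_i\boldsymbol A_i\boldsymbol\phi_i .\tag{3}
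$$

Here $\boldsymbol A_i\succ0$, and $\hat u_i$ is Lipschitz and nondecreasing with $\hat u_i(0)=0$. The first two terms form the controller of [1]. A bus may have no linear features or no module.

### C. Admissible modules

A module maps a Borel feature signal $x$ and a continuous frequency signal $\omega$ to a Borel output $v$. It is deterministic and causal: $v(t)$ depends only on $x$ and $\omega$ on $[0,t]$.

**Definition 1.** A module is *admissible* if there are constants $h>0$ and $U,G\ge0$ such that:

- **(A1)** $|v(t)|\le U(1+|\omega(t)|)$ for all inputs and all $t$.
- **(A2)** If two inputs have the same features and $\omega=\omega'$ on $[0,t_k]$, then $\|v-v'\|_{L^2(I_k)}\le G\|\omega-\omega'\|_{L^2(I_k)}$.

Any saturating actuator satisfies (A1). Condition (A2) limits only the reaction within the current slot, so memory and computation on earlier data are unrestricted. Saturated sampled-data controllers, saturated PI controllers and saturated adaptation laws with a bounded kernel are all admissible. Ideal relays are not.

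By causality, (A2) also holds on $[t_k,t]$ for each $t\in I_k$: alter $\omega'$ after $t$ so that it rejoins $\omega$ arbitrarily fast. Picard iteration and Grönwall's inequality therefore apply slot by slot, and (1)–(3) has a unique solution on $[0,\infty)$.

We ask for which classes $\mathcal F$ some admissible module ensures $\boldsymbol\omega(t)\to\boldsymbol 0$ for every $f\in\mathcal F$ and all features.

## III. Measuring the Complexity of Predictions

### A. Classes of type 2

Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs. A *tree* of depth $m$ is a sequence $x_1,\dots,x_m\in\mathcal X$ in which $x_k$ is a function of $\epsilon_1,\dots,\epsilon_{k-1}$. Define the sequential Rademacher complexity [8] and its normalized supremum by

$$
\mathfrak R_m(\mathcal F)=\sup_{\text{trees}}\mathbb E\sup_{f\in\mathcal F}\sum_{k=1}^m\epsilon_kf(x_k),\qquad
\kappa(\mathcal F)=\sup_{m\ge1}\frac{\mathfrak R_m(\mathcal F)}{\sqrt m}.
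$$

**Definition 2.** A class has *type 2* if $\kappa(\mathcal F)<\infty$. It has *countable type 2* if it is a countable union of classes of type 2.

A *weighted tree* also carries real weights $w_k$ that are functions of $\epsilon_1,\dots,\epsilon_{k-1}$. Put $\sigma(S)=\sup_{f\in\mathcal F}S(f)$. The following lemma is a martingale version of the classical equivalence between equal-norm type 2 and type 2.

**Lemma 1 (Unequal weights).** *If $\kappa=\kappa(\mathcal F)<\infty$, every weighted tree satisfies*

$$
\mathbb E\,\sigma\Big(\sum_k\epsilon_kw_k\delta_{x_k}\Big)\le2\kappa\Big(\mathbb E\sum_kw_k^2\Big)^{1/2}.
$$

*Proof.* By continuity, assume that the weights are nonzero rationals. They are then integer multiples of arbitrarily small numbers $\eta>0$.

Generate the $k$-th term by running a simple random walk with steps $\pm\eta$, at the fixed feature $x_k$, until it reaches $\pm w_k$. Write its endpoint as $\epsilon_kw_k$. The resulting signs are independent and fair, and the total number $\tau$ of steps satisfies $\eta^2\mathbb E\tau=\mathbb E\sum_kw_k^2$.

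Cut the steps into blocks of length $L=\lceil\mathbb E\tau\rceil$. The expected number of blocks that are started is $\mathbb E\lceil\tau/L\rceil\le2$. Since $\sigma$ is convex, its value along the partial sums of a block is a submartingale. Given the past, each started block, stopped at $\tau$, therefore has expected $\sigma$-value at most $\eta\mathfrak R_L\le\eta\kappa\sqrt L$. By subadditivity of $\sigma$, the left side of the claim is at most $2\kappa(\mathbb E\sum_k w_k^2+\eta^2)^{1/2}$. Let $\eta\to0$. ∎

### B. Intuition on the role of type 2

A device delivers the energy $\int\omega\,(f(x)-v)$ to the rest of the system. Suppose its frequency consists of $m$ pulses of size $\eta$ with random signs. Damping and finite-gain feedback absorb energy of order $m\eta^2$. The least favorable load in the class supplies about $\eta\mathfrak R_m$. The largest surplus over $\eta$ is of order $\mathfrak R_m^2/m$, which stays bounded exactly for classes of type 2. Countable unions appear because the bound may depend on the true load.

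## IV. Modular Design of Adaptive Controllers

This section constructs a module for every class of countable type 2 and proves that it restores frequency.

### A. Modular adaptive control law

First let $\mathcal F$ have type 2, and fix $\lambda,h>0$. Following [11], [13], define

$$
\Psi(S)=\sup\ \mathbb E\Big[\sigma\Big(S+\sum_k\epsilon_kw_k\delta_{x_k}\Big)-\lambda\sum_kw_k^2\Big],
$$

where the supremum is over weighted trees of all finite depths, including zero. Subadditivity and Lemma 1 give

$$
\sigma(S)\le\Psi(S)\le\sigma(S)+\kappa^2/\lambda.\tag{4}
$$

By selecting one $f$ for each sign sequence, we see that $\Psi$ is a supremum of affine functions $S\mapsto S(\bar f)+c$, with $\bar f$ in the convex hull of $\mathcal F$. Thus $\Psi(S+w\delta_x)$ is convex and 1-Lipschitz in $w$, and lower semicontinuous in $x$. Its right derivative at $w=0$, denoted $\Psi'(S;x)$, lies in $[-1,1]$ and is Borel in $x$.

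Let $S_t$ be the measure given by $S_t(f)=\int_0^t\omega f(x)$. The forecast for the class is

$$
g(t)=\Psi'(S_{t_k};x(t)),\qquad t\in I_k.\tag{5}
$$

Now let $\mathcal F=\bigcup_{N\ge1}\mathcal F_N$, with each $\mathcal F_N$ nonempty and of type 2. Fix a droop gain $\rho>0$. Let $g_N$ be the forecast (5) for $\mathcal F_N$ with $\lambda=\rho/(4h)$, and put $Y_N(t)=\int_0^t\omega g_N$. On $I_k$, the module is

$$
v=\rho\omega+\sum_Nq_{N,k}\,g_N,\qquad q_{N,k}\propto2^{-N}e^{\rho Y_N(t_k)/h},\qquad\sum_Nq_{N,k}=1.\tag{6}
$$

It satisfies $|v|\le1+\rho|\omega|$, and (A2) holds with $G=\rho$. It uses no network parameters.

### B. Frequency restoration

Define the nonnegative energy function

$$
V=\frac12\sum_iM_i\omega_i^2+\sum_{i<j}B_{ij}\big(1-\cos(\theta_i-\theta_j)\big)+\frac12\sum_i(\hat{\boldsymbol a}_i-\boldsymbol a_i)^\top\boldsymbol A_i^{-1}(\hat{\boldsymbol a}_i-\boldsymbol a_i).
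$$

**Theorem 1.** *Suppose each bus either has $f_i=v_i=0$, or has a class $\mathcal F_i=\bigcup_N\mathcal F_{i,N}$ of countable type 2 and runs (6) with any $h,\rho>0$. In the first case put $C_i=0$, and in the second put*

$$
C_i=\frac h\rho\min_{N:\,f_i\in\mathcal F_{i,N}}\big(4\kappa(\mathcal F_{i,N})^2+N\big).
$$

*For every network (1), initial state, choice of features and $T\ge0$,*

$$
V(T)+\frac12\sum_iD_i\int_0^T\omega_i^2\le V(0)+\sum_iC_i+\frac12\sum_i\frac1{D_i}\int_0^T\nu_i^2.\tag{7}
$$

*If every $\nu_i$ is in $L^2[0,\infty)$, then all controls are bounded and $\omega_i(t)\to0$ for all $i$.*

Inequality (7) bounds both the frequency nadir and the integrated error. No excitation is needed. Under persistent prediction errors, it bounds the long-run average of $\sum_iD_i\omega_i^2$ by that of $\sum_i\nu_i^2/D_i$. The proof uses two lemmas on the energy that a device can supply.

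**Lemma 2 (One class).** *For all inputs, $f\in\mathcal F$ and $t\ge0$, the forecast (5) satisfies*

$$
\int_0^t\omega\,(f(x)-g)\le\frac{\kappa^2}\lambda+2\lambda h\int_0^t\omega^2 .
$$

*Proof.* Join two weighted trees under a new root $(x,w)$, padding the shorter one with zero weights. This gives

$$
\tfrac12\Psi(S+w\delta_x)+\tfrac12\Psi(S-w\delta_x)\le\Psi(S)+\lambda w^2 .
$$

Convexity gives $\Psi(S-w\delta_x)\ge\Psi(S)-w\Psi'(S;x)$. Hence, for every real $w$,

$$
\Psi(S+w\delta_x)\le\Psi(S)+w\Psi'(S;x)+2\lambda w^2.\tag{8}
$$

Let $\ell=t-t_k\in(0,h]$, and let $\Lambda$ be one of the affine functions whose supremum is $\Psi$. By (8),

$$
\Lambda(S_t)=\frac1\ell\int_{t_k}^t\Lambda\big(S_{t_k}+\ell\omega\,\delta_{x}\big)\le\Psi(S_{t_k})+\int_{t_k}^t\big(\omega g+2\lambda h\omega^2\big).
$$

Take the supremum over $\Lambda$ and sum over slots. By (4), $S_t(f)\le\Psi(S_t)$ and $\Psi(0)\le\kappa^2/\lambda$, which proves the claim. ∎

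**Lemma 3 (Countably many classes).** *For all inputs, $f\in\mathcal F_N$ and $t\ge0$, the module (6) satisfies*

$$
\int_0^t\omega\,(f(x)-v)\le\frac h\rho\big(4\kappa(\mathcal F_N)^2+N\big).
$$

*Proof.* Put $\beta=\rho/h$, $\bar g=v-\rho\omega$ and $\Phi(t)=\beta^{-1}\log\sum_N2^{-N}e^{\beta Y_N(t)}$. For $t\in[t_k,t_{k+1}]$ and every $N$, we have $|Y_N(t)-Y_N(t_k)|^2\le h\int_{t_k}^t\omega^2$. Hoeffding's lemma for the distribution $q_{\cdot,k}$ yields

$$
\Phi(t)-\Phi(t_k)\le\int_{t_k}^t\omega\bar g+\frac\rho2\int_{t_k}^t\omega^2.
$$

Since $\Phi(0)=0$ and $\Phi(t)\ge Y_N(t)-N/\beta$, summation gives

$$
\int_0^t\omega(g_N-\bar g)\le\frac{hN}\rho+\frac\rho2\int_0^t\omega^2.
$$

Add the bound of Lemma 2 for $g_N$. The droop term in (6) cancels the two quadratic terms. ∎

*Proof of Theorem 1.* In the derivative of $V$, the line flows cancel against the potential energy. The linear estimation errors cancel against the last sum, as in [1]. Almost everywhere,

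$$
\dot V=\sum_i\Big[-D_i\omega_i^2-\omega_i\hat u_i(\omega_i)+\omega_i\big(f_i(x_i)-v_i\big)+\omega_i\nu_i\Big].
$$

Now (7) follows from Lemma 3, $\omega_i\hat u_i(\omega_i)\ge0$ and $\omega_i\nu_i\le\frac12D_i\omega_i^2+\nu_i^2/(2D_i)$.

If the errors are square-integrable, (7) shows that $\boldsymbol\omega$ and the estimates are bounded, and that $\boldsymbol\omega\in L^2$. The controls are then bounded. By (1), $\dot\omega_i\in L^\infty+L^2$, so $\omega_i$ is uniformly continuous. Barbalat's lemma gives $\omega_i\to0$. ∎

## V. Limits of Leveraging Predictions

### A. Necessity of countable type 2

The next theorem shows that no admissible module goes beyond Theorem 1.

**Theorem 2.** *Fix any network, base controllers and initial state with $\omega_1(0)=0$, and let all $\nu_i=0$. At buses $i\ne1$, fix any $\boldsymbol\phi_i,\boldsymbol a_i,\boldsymbol A_i$ and let $f_i=v_i=0$. Let bus 1 run any admissible module on $\mathcal X$, together with the gradient law for $\boldsymbol\phi_1=(1,\varphi)$ and $\boldsymbol A_1=\gamma\boldsymbol I$, where $\gamma>0$.*

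*Then there is a class $\mathcal C_0$ of countable type 2, possibly empty, with the following property. For every $f_1\in\mathcal C(\mathcal X)\setminus\mathcal C_0$, there are a piecewise constant signal $x_1$, a feature with $|\varphi|\le1$, and coefficients $\boldsymbol a_1$ such that $\sup_t|\omega_1(t)|=\infty$.*

A subclass of a class of countable type 2 again has countable type 2. The two theorems therefore give the characterization.

**Corollary 1.** *Consider adding one module to a network (1)–(3) with no prediction errors and no other nonlinear loads. For nonempty $\mathcal F\subset\mathcal C(\mathcal X)$, the following are equivalent.*

1. *$\mathcal F$ has countable type 2.*
2. *Some admissible module restores frequency for all $f\in\mathcal F$, networks, features, coefficients and initial states.*
3. *Some admissible module keeps the frequency bounded in each of these cases.*

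To prove Theorem 2, we prescribe the trajectory $\omega=\omega_1$ and then find a feature $\varphi$ that produces it. We drop the index 1 from $f,x,v$ and put $\vartheta(t)=\int_0^t\omega$.

Given $(x,\omega)$, solve the equations of the other buses with the input $\theta_1=\theta_1(0)+\vartheta$, and set

$$
P=v+D_1\omega+\hat u_1(\omega)+\sum_jB_{1j}\sin(\theta_1-\theta_j).
$$

The map $(x,\omega)\mapsto P$ is itself an admissible module, and it does not depend on $f$ or $\varphi$. Condition (A1) holds because line flows are bounded and $\hat u_1$ is Lipschitz. Condition (A2) follows from Grönwall's inequality, because the equations of the other buses are globally Lipschitz, uniformly in time. Let $h,U,G$ be the constants of this map, and define

$$
W_f(t)=\int_0^t\omega\,(f(x)-P).
$$

Fix a countable dense set $\mathcal X_0\subset\mathcal X$ and a smooth pulse $\psi\ge0$, compactly supported in $(0,h)$, with $\int\psi=1$. A *word* is a finite sequence of letters $(y_k,r_k)\in\mathcal X_0\times\mathbb Q$. It prescribes $x=y_k$ and $\omega(t)=r_k\psi(t-t_k)$ on $I_k$. There are countably many words.

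Let the word $H$ end at time $T_0$, and let $j\ge1$. A finite continuation of $H$ ending at $T_1$ is a *$j$-stroke for $f$* if its new letters have $|r_k|\le1$ and, for all $t\in[T_0,T_1]$,

$$
|\vartheta(t)-\vartheta(T_0)|\le2^{-j},\qquad |W_f(t)-W_f(T_0)|\le2,\qquad W_f(T_1)-W_f(T_0)\ge\tfrac12 .
$$

A stroke extracts a fixed amount of energy while borrowing only a bounded amount.

**Lemma 4 (Loads with no stroke).** *Let $\mathcal C_{H,j}$ be the set of $f\in\mathcal C(\mathcal X)$ that have no $j$-stroke after $H$. If this set is nonempty, it has type 2.*

*Proof.* Write $\|S\|=\sup_{f\in\mathcal C_{H,j}}|S(f)|$ and $U'=U(1+\|\psi\|_\infty)$. Choose $\alpha>0$ with

$$
4\alpha\le2^{-j},\qquad G\|\psi\|_2^2\alpha^2+5U'\alpha\le\tfrac12 .
$$

Fix $m$ and a rational $\eta$ with $\alpha/2\le\eta\sqrt m\le\alpha$. Take any tree $(x_l)$ of depth $m$ in $\mathcal X_0$. Put $Z_k=\eta\sum_{l\le k}\epsilon_l\delta_{x_l}$, and let $\tau$ be the first $k$ with $\|Z_k\|>1$, or infinity if there is none.

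For each $\varsigma\in\{-1,1\}$, continue $H$ by the random letters $(x_l,\varsigma\eta\epsilon_l)$. Let $E_l$ be the integral of $\omega P$ over the $l$-th new slot. By (A1), the integral of $|\omega P|$ over that slot is at most $\eta U'$. Given the earlier signs, let $P^\pm$ be the responses to the pulses $\pm\eta\psi$. By (A2),

$$
\big|\mathbb E[E_l\mid\epsilon_1,\dots,\epsilon_{l-1}]\big|=\frac\eta2\Big|\int\psi\,(P^+-P^-)\Big|\le G\eta^2\|\psi\|_2^2 .
$$

The martingale part of $\sum_lE_l$ has variance at most $(U'\alpha)^2$. By Kolmogorov's maximal inequality, with probability at least $15/16$,

$$
\sup_t\Big|\int_{T_0}^t\omega P\Big|\le G\|\psi\|_2^2\alpha^2+4U'\alpha+\eta U'\le\tfrac12,\tag{9}
$$

where $t$ ranges over the $m$ new slots. The same inequality gives, with probability at least $15/16$,

$$
\max_{k\le m}\Big|\eta\sum_{l\le k}\epsilon_l\Big|\le4\alpha\le2^{-j}.\tag{10}
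$$

Suppose that $\tau\le m$, that (10) holds, and that (9) holds for both values of $\varsigma$. Pick $f\in\mathcal C_{H,j}$ and $\varsigma$ with $\varsigma Z_\tau(f)>1$, and stop that continuation after $\tau$ letters. Within a slot, both $\vartheta$ and $\int\omega f(x)$ are monotone. Thus $\vartheta$ moves by at most $2^{-j}$, while $\int_{T_0}^t\omega f(x)$ has modulus at most $1+\eta\le3/2$ and ends above 1. By (9), the stopped continuation is a $j$-stroke for $f$, a contradiction. Hence $\mathbb P(\tau\le m)\le3/16$ for every such tree.

We finish with a restart argument of Hoffmann-Jørgensen type [20]. Let $\mu\le\eta m$ be the supremum of $\mathbb E\max_{k\le m}\|Z_k\|$ over trees of depth $m$ in $\mathcal X_0$. Up to time $\tau$, the norm is at most $3/2$. After $\tau$, the increments come from a shorter tree, which can be extended to depth $m$. Therefore $\mu\le\frac32+\frac3{16}\mu$, and so $\mu\le2$.

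For a tree in $\mathcal X$, select a near-maximizing $f$ for each sign sequence. These finitely many functions are continuous, so moving the nodes into $\mathcal X_0$ loses arbitrarily little. We conclude that $\mathfrak R_m(\mathcal C_{H,j})\le2/\eta\le4\sqrt m/\alpha$. Since $\alpha$ does not depend on $m$, the lemma follows. ∎

*Proof of Theorem 2.* Let $\mathcal C_0=\bigcup_{H,j}\mathcal C_{H,j}$, which has countable type 2 by Lemma 4. Fix $f\notin\mathcal C_0$. Then every word can be continued by a $j$-stroke for $f$, for every $j$.

A *burst of size $K$* is the pair of letters $(y,K),(y,-K)$, for a fixed $y\in\mathcal X_0$. It causes no net change in $\vartheta$. Define

$$
e=M_1\dot\omega-f(x)+P+\gamma\vartheta,\qquad
R(t)=-\int_0^t\omega e=W_f-\tfrac12M_1\omega^2-\tfrac12\gamma\vartheta^2.\tag{11}
$$

Consider a burst of size $K\ge1$, or a stroke with $K:=1$, that starts at a time $T_0$ with $|\vartheta(T_0)|\le1$. During it, $\omega,\dot\omega,\vartheta,P$ and $e$ are $O(K)$, and $W_f$ changes by $O(K^2)$. So there is a constant $C>0$, depending only on $M_1,\gamma,U,\psi$, such that throughout the burst or stroke,

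$$
W_f(t)\ge R(t)-\frac{e(t)^2}{2\gamma}\ge W_f(T_0)-CK^2.\tag{12}
$$

Build an infinite sequence of letters as follows. For $K=1,2,\dots$, append strokes until $W_f\ge CK^2$, and then append a burst of size $K$. Let the $j$-th stroke overall be a $j$-stroke. Each stage is finite, because every stroke gains at least $1/2$. Every stroke and burst starts with $|\vartheta|\le1$ and $W_f\ge0$. By (12), $R-e^2/(2\gamma)\ge-C$ at all times.

Set

$$
b=\sqrt{1+2\gamma C},\qquad \xi=\sqrt{b^2+2\gamma R},\qquad\varphi=e/\xi .
$$

Then $\xi^2\ge1+e^2$, so $|\varphi|\le1$. Differentiating $\xi^2$ gives $\dot\xi=-\gamma\omega\varphi$. Take

$$
\boldsymbol a_1=\hat{\boldsymbol a}_1(0)+(0,b),\qquad\hat{\boldsymbol a}_1(t)=\hat{\boldsymbol a}_1(0)+(\gamma\vartheta,\ b-\xi).
$$

This estimate obeys the gradient law in (3). Moreover, $\boldsymbol\phi_1^\top(\boldsymbol a_1-\hat{\boldsymbol a}_1)=e-\gamma\vartheta$, so the definition of $e$ in (11) is exactly the swing equation of bus 1. The other buses satisfy their equations by the definition of $P$. By uniqueness, we have constructed the closed-loop solution for the fixed signals $x$ and $\varphi$. Its frequency reaches $K\|\psi\|_\infty$ for every $K$. ∎

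**Remark 1.** Projecting the second estimate onto a large interval does not recover restoration. Use only bursts of size 1, each preceded by $\lceil2C\rceil$ strokes. Then $e$ is bounded, and $R(t)-R(t')\ge-C'$ for some $C'$ and all $t'\le t$. If the interval contains the initial and true values, projection reflects $\xi^2$ at an upper barrier of at least $b^2$. The reflected process stays above $b^2-2\gamma C'$. For large $b$, the feature $\varphi=e/\xi$ is still bounded by 1, and $\omega_1$ does not converge.

### B. Optimal transient cost

The constant $\kappa$ also limits performance when no gradient law is present and communication is free. Consider $n$ devices in a single area, with inertia $M$ and damping $D$ per device:

$$
M\dot\omega=-D\omega+\frac1n\sum_{i=1}^nf_i(x_i(t))-\bar v,\qquad\omega(0)=0,\qquad f_i\in\mathcal F.\tag{13}
$$

A centralized controller is an admissible module on $\mathcal X^n$ that outputs the average control $\bar v$. Fix the constants $h$ and $G$ in (A2), and let

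$$
J^*=\sup_n\ \inf_{\text{controllers}}\ \sup_{f_i,\,x_i}\ \int_0^\infty\omega^2 .
$$

**Theorem 3.** *For every nonempty $\mathcal F\subset\mathcal C(\mathcal X)$, with $\kappa=\kappa(\mathcal F)\in[0,\infty]$,*

$$
\frac{h\kappa^2}{36\,(D+G+M/h)^2}\le J^*\le\frac{8h\kappa^2}{(D+G)^2}.
$$

*When $\kappa$ is finite, decentralized modules meet the upper bound.*

Thus $J^*$ is finite exactly for classes of type 2. When $M\le(D+G)h$, the two bounds agree up to an absolute constant.

*Proof.* For the upper bound, let device $i$ apply $G\omega+g_i$, where $g_i$ is (5) with $\lambda=(D+G)/(4h)$. Multiply (13) by $\omega$ and integrate. Lemma 2 gives $\frac12(D+G)\int\omega^2\le4h\kappa^2/(D+G)$.

For the lower bound, suppose we have scenarios indexed by $\boldsymbol z\in\{-1,1\}^m$ with two properties. On $I_k$, all features depend only on $z_1,\dots,z_{k-1}$. Also, the average injection on $I_k$ is $b_k+c_kz_k$, for constants $b_k,c_k$.

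Fix the earlier signs, and let $\Delta$ denote the difference between the cases $z_k=1$ and $z_k=-1$. On $I_k$,

$$
M\Delta\dot\omega+D\Delta\omega+\Delta\bar v=2c_k,\qquad\Delta\omega(t_k)=0.
$$

Multiply by $t_{k+1}-t$ and integrate by parts. The Cauchy–Schwarz inequality and (A2) give

$$
|c_k|h^2\le\big(M+(D+G)h\big)\sqrt h\,\|\Delta\omega\|_{L^2(I_k)}.
$$

The mean of the two costs on $I_k$ is at least $\frac14\|\Delta\omega\|^2_{L^2(I_k)}$. Averaging over $\boldsymbol z$ yields

$$
J^*\ge\frac{h\sum_kc_k^2}{4(D+G+M/h)^2}.\tag{14}
$$

It remains to construct the scenarios. Fix $y\in\mathcal X$, and let $r$ be half the diameter of $\{f(y):f\in\mathcal F\}$. One device held at $y$ gives scenarios with $m=1$ and $c_1$ arbitrarily close to $r$.

For a second family, take a tree $(x_k)$ and functions $f_{\boldsymbol\epsilon}\in\mathcal F$ that nearly attain $\mathfrak R_m$. Use $2^m$ devices, indexed by $\boldsymbol\varsigma\in\{-1,1\}^m$. For device $\boldsymbol\varsigma$, put $\epsilon_k=\varsigma_kz_k$. Its load is $f_{\boldsymbol\epsilon}$. Its feature on $I_k$ is $x_k(\epsilon_1,\dots,\epsilon_{k-1})$ if $\varsigma_k=1$, and $y$ otherwise.

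For each $\boldsymbol z$, the vector $\boldsymbol\epsilon$ is uniformly distributed across the devices. The average injection on $I_k$ is therefore

$$
\mathbb E\Big[\tfrac{1+\epsilon_kz_k}2f_{\boldsymbol\epsilon}(x_k)+\tfrac{1-\epsilon_kz_k}2f_{\boldsymbol\epsilon}(y)\Big]=b_k+c_kz_k,\qquad
2c_k=\mathbb E\,\epsilon_k\big(f_{\boldsymbol\epsilon}(x_k)-f_{\boldsymbol\epsilon}(y)\big).
$$

Centering $f_{\boldsymbol\epsilon}(y)$ at the midpoint of its range shows that $\mathbb E[f_{\boldsymbol\epsilon}(y)\sum_k\epsilon_k]\le r\sqrt m$. Up to an arbitrarily small error,

$$
\Big(\sum_kc_k^2\Big)^{1/2}\ge\frac1{\sqrt m}\sum_kc_k\ge\frac12\Big(\frac{\mathfrak R_m}{\sqrt m}-r\Big).
$$

Since $\max\{r,(\kappa-r)/2\}\ge\kappa/3$, the lower bound follows from (14). ∎

## VI. Case Study

We evaluate the condition analytically for standard forecast models on $\mathcal X=[0,1]^d$.

### A. Neural network forecasts

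By Azuma's inequality, the process $m^{-1/2}\sum_k\epsilon_kf(x_k)$ has sub-Gaussian increments in the supremum norm, for every tree. Let $\mathcal N(\mathcal F,\varepsilon)$ be the covering number in that norm. Dudley's entropy bound [20] gives an absolute constant $C$ with

$$
\kappa(\mathcal F)\le C\int_0^2\sqrt{\log\mathcal N(\mathcal F,\varepsilon)}\,d\varepsilon.\tag{15}
$$

**Corollary 2.** *Fix a locally Lipschitz activation. The class of all finite feedforward networks that map $[0,1]^d$ into $[-1,1]$ has countable type 2. Hence Theorem 1 holds with one module for all depths, widths and weights.*

*Proof.* Fix an architecture and an integer bound on the weights. The network is then Lipschitz in its weights, uniformly on $[0,1]^d$. Thus $\log\mathcal N=O(\log(1/\varepsilon))$ as $\varepsilon\to0$, and (15) is finite. There are countably many such choices. ∎

### B. Smooth forecasts

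Write $s=q+\beta$, with $q\ge0$ an integer and $0<\beta\le1$. Let $\mathcal H^s$ be the unit ball of the Hölder space $C^{q,\beta}([0,1]^d)$.

**Corollary 3.** *The equivalent conditions of Corollary 1 hold for $\mathcal H^s$ if $s>d/2$, and fail if $s<d/2$. For the Lipschitz ball $\mathcal H^1$, they hold if and only if $d=1$.*

*Proof.* We have $\log\mathcal N(\mathcal H^s,\varepsilon)=O(\varepsilon^{-d/s})$ by [21], so (15) is finite for $s>d/2$.

For the negative statements, it suffices to show that $\kappa(\mathcal H^s)=\infty$. Indeed, suppose $\mathcal H^s=\bigcup_N\mathcal F_N$. By Baire's theorem, the closure of some $\mathcal F_N$ in the Hölder norm contains a ball $f_0+r\mathcal H^s$. Closure and translation preserve $\kappa$, so $r\kappa(\mathcal H^s)\le\kappa(\mathcal F_N)$.

Let $s<d/2$ and $r_k=r_0k^{-1/(2s)}$. Since $\sum_k r_k^d<\infty$, disjoint open cubes of sides $r_k$ fit in $[0,1]^d$ for small $r_0$: round the sides up to powers of two and pack in decreasing order. In the $k$-th cube, place a rescaled copy of a fixed smooth bump, with height $c_k=cr_k^s$ at the center $y_k$. For small $c$, every signed sum $f_{\boldsymbol z}$ of these bumps lies in $\mathcal H^s$. Thus

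$$
f_{\boldsymbol z}(y_k)=z_kc_k,\qquad c_k\to0,\qquad\sum_kc_k^2=\infty.\tag{16}
$$

If $\kappa$ were finite, Lemma 1 with $x_k=y_k$ and $w_k=c_k$ would give $\sum_{k\le m}c_k^2\le4\kappa^2$ for all $m$, contradicting (16).

Finally, let $s=1$ and $d=2$. The optimal matching of two independent uniform samples of size $m$ has expected cost at least $c\sqrt{m\log m}$ [22]. By Kantorovich duality and symmetrization, this cost is at most a constant times $\mathfrak R_m(\mathcal H^1)$. So $\kappa=\infty$ again. ∎

**Remark 2.** The obstruction comes from interaction between devices. Consider an isolated bus with $p=f(x)$, known $M,D$, and a module as its only controller. The module can recover past injections from (1). On $I_k$, let it output their average over the times before $t_k$ spent in a dyadic cube containing $x(t)$. It uses the smallest such cube of level at most $k$ that was visited for positive time. Each level has finitely many cubes, so the essential supremum of the error on $[t,\infty)$ tends to zero for every continuous $f$. Hence $\omega\to0$.

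### C. Two-bus test system

In Theorem 2, the module shares a bus with the gradient law. For $s<d/2$, separating them by a line does not remove the obstruction.

**Proposition 1.** *Take any two-bus network with $B=B_{12}>0$, any initial angles and frequencies, and $s<d/2$. Bus 1 has $p_1=f(x)$, any admissible module and no gradient law. Bus 2 has $p_2=0$ and no module, and runs the gradient law with $\boldsymbol\phi_2=(1,\varphi)$, $\boldsymbol A_2=\boldsymbol I$ and $\hat{\boldsymbol a}_2(0)=\boldsymbol 0$. Then there are $f\in\mathcal H^s$, $x$ and $|\varphi|\le1$ for which either $\boldsymbol\omega\not\to\boldsymbol0$ or $\limsup_{t\to\infty}|\theta_1-\theta_2|\ge\pi/2$.*

*Proof.* Write $\hat{\boldsymbol a}_2=(\zeta,-\xi)$. Then $\dot\zeta=\omega_2$, $\dot\xi=-\varphi\omega_2$, and

$$
M_2\dot\omega_2=\varphi\xi-\zeta-D_2\omega_2-\hat u_2(\omega_2)+B\sin(\theta_1-\theta_2).\tag{17}
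$$

Use the family (16), with $x=y_k$ on $I_k$. If $\xi(t_k)\ge1$, let $\varphi$ equal $1$ on the first half of $I_k$ and $-1$ on the second half. Otherwise let $\varphi=-\operatorname{sat}(\omega_2)$, where $\operatorname{sat}$ clips to $[-1,1]$. In each slot, choose $z_k$ to maximize $\int_{I_k}\omega_2^2$. This defines $f=f_{\boldsymbol z}$ and a fixed signal $\varphi$.

Suppose that $\boldsymbol\omega\to\boldsymbol0$ and $\limsup|\theta_1-\theta_2|<\pi/2$. On a late slot of the first kind, multiply (17) by $\varphi$ and integrate. The feature $\varphi$ has zero mean on the slot, and $\zeta$ and the angles vary by $o(1)$ there. We obtain $\int_{I_k}\xi=o(1)$, which contradicts $\xi\ge1-o(1)$. So all late slots are of the second kind. On them, $\dot\xi=\omega_2\operatorname{sat}(\omega_2)\ge0$ and $\xi<1$. Hence $\xi$ is bounded and $\int_0^\infty\omega_2^2<\infty$.

On such a slot, let $\Delta$ denote the difference between the choices $z_k=1$ and $z_k=-1$, and measure $t$ from the start of the slot. All constants below are independent of $k$. By (A2) and Grönwall's inequality, all state differences are $O(c_kt)$. Integrating the equation of bus 1 then gives

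$$
\Delta\theta_1=c_kt^2/M_1+O(c_kt^3).
$$

The state differences at bus 2 are driven only by $\Delta\theta_1$, so they are $O(c_kt^3)$. Since $c_k\to0$, the cosine is bounded below by a positive constant between the two values of $\theta_1-\theta_2$. By (17), $\Delta\omega_2\ge c'c_kt^3$ on a fixed initial part of the slot, for some $c'>0$. The choice of $z_k$ now gives

$$
\int_{I_k}\omega_2^2\ge\tfrac14\int_{I_k}|\Delta\omega_2|^2\ge c''c_k^2
$$

with $c''>0$. By (16), these terms have an infinite sum, a contradiction. ∎

## VII. Conclusion

In lossless networks that run the gradient law of [1], an admissible module can use a class of bounded continuous forecasts exactly when the class has countable type 2. Inside this boundary, frequency is restored from every initial state, with a finite-gain bound on the effect of prediction errors. Outside it, bounded loads can make the frequency unbounded. Neural networks of arbitrary size lie inside, and the Lipschitz ball in two or more dimensions lies outside.

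The destabilizing features are worst-case signals tailored to a deterministic module. The positive result concerns frequency and does not enforce line-angle limits. Open directions include efficient implementations of (6), randomized modules, measurement noise, and loads at buses without actuation.
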